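\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\T}{\mathrm{T}}
\newcommand{\lb}{\bar{\lambda}}
\newcommand{\Wt}{\tilde{W}_c}
\newcommand{\Wh}{\hat{W}_c}
\newcommand{\vl}{\underline{v}}
\newcommand{\vu}{\overline{v}}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Separation Proof of Ultimate Boundedness in Output Feedback
Adaptive Optimal Control, with Corrected Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ogri, Mahmud, Bell, and Kamalapurkar state that their output-feedback,
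critic-only learning controller makes the closed-loop trajectories locally
uniformly ultimately bounded. This paper shows that the statement is false as
printed, corrects two of its hypotheses, and gives a short, self-contained
proof of the corrected theorem. The observer must satisfy either a matrix
inequality over the whole box of Jacobian bounds or the sector and matrix
conditions used in the original proof. An omitted factor must also be restored
to the gain condition. The Jacobian bounds and the excitation condition, taken
to hold from the initial time, are retained. The proof treats the estimation
error as a small perturbation of a state-feedback loop, and yields a gain
condition and an ultimate bound that do not involve the observer.
\end{abstract}

\section{Introduction}

Model-based reinforcement learning (MBRL) approximates an optimal controller
online by evaluating the Bellman error (BE) at points that the system need not
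visit \cite{KRD}. When only an output is measured, the learned policy is
evaluated at a state estimate \cite{SHK}. The method of \cite{OMBK} does so for
input-constrained control-affine systems, and its main result,
\cite[Theorem~2]{OMBK}, asserts that the state, the estimation error, and the
critic weight error are locally uniformly ultimately bounded (UUB).

The analysis in \cite{OMBK} places all three signals in one Lyapunov function.
It relies on an expansion of the saturation cost using sign functions, a
Lipschitz estimate that couples the observer to the controller, a bound on the
least-squares gain from \cite{KRD}, and a general boundedness theorem
\cite[Theorem~4.18]{Khalil}. Later work adds safety constraints, using a
projection-based observer \cite{OQBK} or a neural network observer
\cite{OQBMK}.

In this paper, the observer is left out of the Lyapunov function. The input is
saturated, so a small estimation error decays whatever the critic does. By
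continuity, such an error uses up only part of the margin in the state-feedback
Lyapunov inequality. This is the idea behind the local separation principle of
Vidyasagar \cite{Vid}. The state-feedback Lyapunov function, the estimate of
its critic term, and the integral formula for the least-squares gain follow
\cite{KRD,OMBK}. The matrix inequality over the box of Jacobians follows
Zemouche, Boutayeb, and Bara \cite{ZBB}. Every step is proved below.

The contributions are the following.
\begin{enumerate}
\item Local uniform ultimate boundedness is proved under Jacobian bounds, an
excitation condition, either of two observer conditions, and a gain condition
free of observer data (Theorem~\ref{thm:main}). The proof needs no expansion of
the cost, no Lipschitz constant for the policy, and no external stability
theorem. The corrected form of \cite[Theorem~2]{OMBK} is a special case
(Corollary~\ref{cor:source}).
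\item The printed statement is not proved here, because it is false. Explicit
examples satisfy all of its hypotheses and have unbounded trajectories starting
arbitrarily close to the origin. They show that neither of the two corrections
can be omitted.
\end{enumerate}

Sections~\ref{sec:problem} and \ref{sec:estimator} describe the system and the
estimator. Section~\ref{sec:sector} gives the observer conditions and
Section~\ref{sec:control} gives the controller. The main proof is in
Section~\ref{sec:stability}, the examples are in Section~\ref{sec:examples},
and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

Let
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)u,\qquad y=Cx,
\end{equation}
with $x\in\mathbb{R}^n$, $u\in\mathcal{U}\coloneqq[-\lb,\lb]^m$, an arbitrary
matrix $C\in\mathbb{R}^{q\times n}$, and known continuous functions $f$ and
$g$.

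\begin{assum}\label{ass:jac}
On a compact set $\mathcal{C}\subset\mathbb{R}^n$, $f$ and $g$ are
differentiable and, for all indices,
\[
(M_{f_1})_{i,j}\le\frac{\partial(f)_i}{\partial(x)_j}\le(M_{f_2})_{i,j},
\qquad
(M_{g_1})_{i,j,k}\le\frac{\partial(g)_{i,k}}{\partial(x)_j}\le(M_{g_2})_{i,j,k}.
\]
\end{assum}

For an $n\times n\times m$ array $M$, $Mu$ is the matrix with entries
$\sum_k(M)_{i,j,k}(u)_k$. Gradients are row vectors. Solutions are absolutely
continuous and maximal, and differential inequalities hold almost everywhere.
A closed-loop state $Z$ is \emph{locally UUB} if the solutions with $Z(t_0)$ in
some neighborhood of the origin exist for all $t\ge t_0$, are uniformly
bounded, and lie in a fixed ball for $t\ge t_0+T$. The neighborhood, the
bounds, and $T$ must be independent of $t_0$.

\section{State Estimator}\label{sec:estimator}

Put $A\coloneqq M_{f_1}+M_{g_1}u$, $\bar f(x)\coloneqq f(x)-M_{f_1}x$, and
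$\bar g(x,u)\coloneqq g(x)u-(M_{g_1}u)x$. The estimator of \cite{OMBK}, with
gains $H,K,L\in\mathbb{R}^{n\times q}$, is
\begin{equation}\label{eq:observer}
\dot{\hat x}=A\hat x+\bar f\big(\hat x+H(y-C\hat x)\big)
+\bar g\big(\hat x+K(y-C\hat x),u\big)+L(y-C\hat x).
\end{equation}
With $E_f\coloneqq I-HC$ and $E_g\coloneqq I-KC$, the error
$e\coloneqq x-\hat x$ obeys
\begin{equation}\label{eq:error}
\dot e=(A-LC)e+\phi_f+\phi_g,
\end{equation}
where $\phi_f\coloneqq\bar f(x)-\bar f(x-E_fe)$ and
$\phi_g\coloneqq\bar g(x,u)-\bar g(x-E_ge,u)$. A pair $(x,e)$ is called
\emph{admissible} if the segments joining $x$ to $x-E_fe$ and to $x-E_ge$ lie
in $\mathcal{C}$.

\section{Matrix Inequalities and Sector Conditions}\label{sec:sector}

Fix a symmetric positive definite matrix $P$ and a constant $\alpha>0$. Define
\begin{gather*}
V_e\coloneqq e^\T Pe,\qquad
\Xi\coloneqq(A-LC)^\T P+P(A-LC)+2\alpha P,\\
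S_f\coloneqq(M_{f_2}-M_{f_1})E_f,\qquad
S_g\coloneqq\big((M_{g_2}-M_{g_1})u\big)E_g.
\end{gather*}
In this notation, with $*$ marking symmetric blocks, the observer hypothesis
\cite[(23)]{OMBK} is
\begin{equation}\label{eq:printedLMI}
\begin{bmatrix}\Xi&P+\tfrac12(S_f+S_g)^\T\\ *&-2I\end{bmatrix}\le0.
\end{equation}
Section~\ref{sec:examples} shows that \eqref{eq:printedLMI} does not make
\eqref{eq:error} stable. The first correction replaces it by either of the
following conditions, required for all $u\in\mathcal{U}$.
\begin{itemize}
\item[(O1)] For all $\bar M_f$ and $\bar M_g$ with
$0\le\bar M_f\le M_{f_2}-M_{f_1}$ and $0\le\bar M_g\le M_{g_2}-M_{g_1}$
element-wise, the matrix $F\coloneqq\bar M_fE_f+(\bar M_gu)E_g$ satisfies
$\Xi+F^\T P+PF\le0$.
\item[(O2)] The sector inequalities $\phi_f^\T(\phi_f-S_fe)\le0$ and
$\phi_g^\T(\phi_g-S_ge)\le0$ hold at all admissible pairs, and
\begin{equation}\label{eq:blockLMI}
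\begin{bmatrix}
\Xi&P+\tfrac12S_f^\T&P+\tfrac12S_g^\T\\ *&-I&0\\ *&*&-I
\end{bmatrix}\le0.
\end{equation}
\end{itemize}

\begin{theorem}\label{thm:observer}
If Assumption~\ref{ass:jac} and one of (O1) and (O2) hold, then
$\dot V_e\le-2\alpha V_e$ at every admissible pair, for every
$u\in\mathcal{U}$.
\end{theorem}

\begin{proof}
By \eqref{eq:error},
$\dot V_e+2\alpha V_e=e^\T\Xi e+2e^\T P(\phi_f+\phi_g)$. The mean value
theorem, applied to each entry of $f$ and $g$, gives $\phi_f+\phi_g=Fe$ for
some $F$ as in (O1), which settles that case. Under (O2), evaluating the
quadratic form in \eqref{eq:blockLMI} at $(e,\phi_f,\phi_g)$ gives
\[
\dot V_e+2\alpha V_e\le\phi_f^\T(\phi_f-S_fe)+\phi_g^\T(\phi_g-S_ge)\le0.
\qedhere
\]
\end{proof}

\begin{remark}
Condition (O1) is affine in each of $\bar M_f$, $\bar M_g$, and $u$, so it
need only be checked at finitely many vertices. Condition (O2) follows from
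what the proof in \cite{OMBK} uses. The sector inequalities are
\cite[(16), (17)]{OMBK}, and the form in \eqref{eq:blockLMI} is the sum of the
forms in \cite[(27), (28)]{OMBK}. The sector inequalities must be assumed,
since Assumption~\ref{ass:jac} does not imply them.
\end{remark}

\section{Control Design}\label{sec:control}

The cost is $\int_0^\infty(Q(x)+U(u))\,dt$, where $Q$ is continuous and
positive definite and, as in \cite{AKL},
\[
U(u)\coloneqq2\int_0^u\big(\lb\tanh^{-1}(w/\lb)\big)^\T R\,dw\ge0
\]
for a positive diagonal matrix $R$. As in \cite{OMBK}, the optimal value
function $V^*$ is taken to be a continuously differentiable, positive definite
solution of the Hamilton--Jacobi--Bellman (HJB) equation
\begin{equation}\label{eq:HJB}
\min_{u\in\mathcal{U}}\big(\nabla V^*(f+gu)+Q+U(u)\big)=0.
\end{equation}
The minimizer is $u^*=-\lb\tanh D^*$, where
$D^*\coloneqq G_r(\nabla V^*)^\T/(2\lb)$ and $G_r\coloneqq R^{-1}g^\T$. In
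particular, $\nabla V^*(f+gu^*)\le-Q$.

\subsection{Value Function Approximation}

Write $V^*=W^\T\sigma+\epsilon$, where the basis
$\sigma:\mathbb{R}^n\to\mathbb{R}^\ell$ is continuously differentiable,
$\sigma(0)=0$, and $\nabla\sigma(0)=0$. Let $\Wh$ estimate $W$, and put
$\Wt\coloneqq W-\Wh$ and $G_{r\sigma}\coloneqq G_r\nabla\sigma^\T$. The applied
input is
\begin{equation}\label{eq:control}
u=\hat u(\hat x,\Wh)\coloneqq-\lb\tanh\hat D,\qquad
\hat D\coloneqq G_{r\sigma}(\hat x)\Wh/(2\lb).
\end{equation}
Given piecewise continuous extrapolation trajectories $x_1,\dots,x_N$, let
$\hat u_i\coloneqq\hat u(x_i,\Wh)$ and
$\omega_i\coloneqq\nabla\sigma(x_i)(f(x_i)+g(x_i)\hat u_i)$. The BE at $x_i$ is
$\hat\delta_i\coloneqq\Wh^\T\omega_i+Q(x_i)+U(\hat u_i)$. Substituting
$\Wh=W-\Wt$ gives
\begin{equation}\label{eq:BE}
\hat\delta_i=-\omega_i^\T\Wt+\Delta_i,\qquad
\Delta_i\coloneqq W^\T\omega_i+Q(x_i)+U(\hat u_i).
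\end{equation}
This is the residual $\Delta_i$ of \cite[(48)]{OMBK}, obtained without
expanding $U$.

\subsection{Update Laws for the Critic}

With $k_c,\beta,\gamma>0$, $\rho_i\coloneqq1+\gamma\|\omega_i\|^2$, and
$\Omega\coloneqq\frac1N\sum_i\omega_i\omega_i^\T/\rho_i^2$, the update laws are
\begin{equation}\label{eq:update}
\dot{\hat W}_c=-\frac{k_c}{N}\Gamma\sum_{i=1}^N\frac{\omega_i}{\rho_i}\hat\delta_i,
\qquad
\dot\Gamma=\beta\Gamma-k_c\Gamma\Omega\Gamma,
\end{equation}
where $\Gamma(t_0)=\Gamma_0$ is a fixed symmetric positive definite matrix.

\section{Stability Analysis}\label{sec:stability}

The closed loop consists of \eqref{eq:plant}, \eqref{eq:observer},
\eqref{eq:control}, and \eqref{eq:update}. As in \cite{OMBK}, excitation is a
hypothesis on its solutions.

\begin{assum}\label{ass:PE}
There is a constant $\underline c_1>0$ such that
$\Omega(t)\ge\underline c_1I$ along the solutions considered, for all
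$t\ge t_0$ at which they exist.\footnote{In \cite[(51)]{OMBK} the starting time
is an undefined symbol $T$. The proof there uses the inequality from the
initial time, and that reading is adopted here.}
\end{assum}

\begin{lemma}\label{lem:Gamma}
Under Assumption~\ref{ass:PE}, there are constants
$\underline\Gamma,\overline\Gamma>0$, independent of $t_0$ and of the solution,
such that $\underline\Gamma I\le\Gamma(t)\le\overline\Gamma I$.
\end{lemma}

\begin{proof}
While $\Gamma$ is invertible,
$\frac{d}{dt}\Gamma^{-1}=-\beta\Gamma^{-1}+k_c\Omega$, so
\[
\Gamma^{-1}(t)=\mathrm{e}^{-\beta(t-t_0)}\Gamma_0^{-1}
+\int_{t_0}^t\beta\mathrm{e}^{-\beta(t-\tau)}\,\frac{k_c}{\beta}\Omega(\tau)\,d\tau.
\]
This is a weighted average of $\Gamma_0^{-1}$ and the matrices
$k_c\Omega(\tau)/\beta$. Since $\underline c_1I\le\Omega\le I/\gamma$, the
bounds follow, and they prevent $\Gamma$ from becoming singular.
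\end{proof}

Fix $\zeta>0$ such that the ball $\|x\|\le\zeta$ lies in the interior of
$\mathcal{C}$. An overlined norm denotes an upper bound over this ball. Let $d$
bound $\|\omega_i\||\Delta_i|/\rho_i$ for all $i$, all $t$, and all
$\|\Wt\|\le\zeta$. Such a bound exists whenever the $x_i$ are bounded. Define
\begin{gather*}
\kappa\coloneqq\lb\,\overline{\|\nabla V^*g\|},\qquad
k\coloneqq\frac{\beta}{2\overline\Gamma}+\frac{k_c\underline c_1}{2},\\
a\coloneqq\frac{\kappa\overline{\|G_{r\sigma}\|}}{2\lb},\qquad
b\coloneqq\frac{\kappa\overline{\|G_r\|}\;\overline{\|\nabla\epsilon\|}}{2\lb},\qquad
\iota_0\coloneqq\frac{3(a+k_cd)^2}{8k}+b.
\end{gather*}
The constant $k$ is the product $k_c\underline c$ of \cite{OMBK}. Let
$z\coloneqq(x,\Wt)$, $Z\coloneqq(x,e,\Wt)$, and
\[
V\coloneqq V^*(x)+V_c,\qquad V_c\coloneqq\tfrac12\Wt^\T\Gamma^{-1}\Wt.
\]
Let $\vl$, $\vu$, and $\upsilon_l$ be any class $\mathcal{K}$ functions such
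that, for $\|z\|\le\zeta$ and every value taken by $\Gamma$,
\begin{equation}\label{eq:classK}
\vl(\|z\|)\le V\le\vu(\|z\|),\qquad
\upsilon_l(\|z\|)\le\tfrac12Q(x)+\tfrac k6\|\Wt\|^2.
\end{equation}
Such functions exist by positive definiteness and Lemma~\ref{lem:Gamma}. Put
$r\coloneqq\vu^{-1}(\vl(\zeta))\le\zeta$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:jac} and \ref{ass:PE} hold, that (O1) or (O2)
holds, and that
\begin{equation}\label{eq:gain}
\iota_0<2\upsilon_l(\mu)\quad\text{for some }\mu\in(0,r).
\end{equation}
Then there are $\eta,T>0$, independent of $t_0$, such that every solution with
$\|z(t_0)\|<r$ and $V_e(t_0)<\eta$ exists for all $t\ge t_0$, satisfies
$\|z\|<\zeta$ and $x,\hat x\in\mathcal{C}$, and obeys
\[
V_e(t)\le\mathrm{e}^{-2\alpha(t-t_0)}V_e(t_0)\quad(t\ge t_0),\qquad
\|z(t)\|\le\vl^{-1}(\vu(\mu))\quad(t\ge t_0+T).
\]
In particular, $Z$ is locally UUB.
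\end{theorem}

\begin{proof}
Let $\theta\coloneqq\upsilon_l(\mu)-\iota_0/2>0$. Choose $\eta>0$ so small that,
on the set $\chi\coloneqq\{\|z\|\le\zeta,\ V_e\le\eta\}$, the pair $(x,e)$ is
admissible, $\hat x\in\mathcal{C}$, and
\[
\frac{\kappa}{2\lb}\big\|\big(G_{r\sigma}(x)-G_{r\sigma}(\hat x)\big)\Wh\big\|\le\theta.
\]
This is possible because the ball $\|x\|\le\zeta$ lies in the interior of
$\mathcal{C}$, $G_{r\sigma}$ is uniformly continuous on $\mathcal{C}$, and
$\|\Wh\|\le\|W\|+\zeta$. The following estimates hold on $\chi$.

\emph{The plant.} The definitions of $D^*$ and $\hat D$ give
\begin{equation}\label{eq:split}
2\lb(D^*-\hat D)=G_{r\sigma}(x)\Wt+G_r\nabla\epsilon^\T
+\big(G_{r\sigma}(x)-G_{r\sigma}(\hat x)\big)\Wh.
\end{equation}
Since $\|\tanh D^*-\tanh\hat D\|\le\|D^*-\hat D\|$,
\[
\dot V^*=\nabla V^*(f+gu^*)+\lb\nabla V^*g\,(\tanh D^*-\tanh\hat D)
\le-Q(x)+a\|\Wt\|+b+\theta.
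\]

\emph{The critic.} By \eqref{eq:BE}, \eqref{eq:update}, $\rho_i\ge1$, and
Assumption~\ref{ass:PE},
\[
\dot V_c=-\beta V_c
-\frac{k_c}{N}\sum_i\Big(\frac1{\rho_i}-\frac1{2\rho_i^2}\Big)(\omega_i^\T\Wt)^2
+\frac{k_c}{N}\sum_i\frac{\Delta_i}{\rho_i}\,\omega_i^\T\Wt
\le-k\|\Wt\|^2+k_cd\|\Wt\|.
\]
Add the two estimates and use
$(a+k_cd)s\le\frac{2k}{3}s^2+\frac{3}{8k}(a+k_cd)^2$ to get
\begin{equation}\label{eq:Vdot}
\dot V\le-Q(x)-\tfrac k3\|\Wt\|^2+\iota_0+\theta.
\end{equation}

\emph{Invariance.} If $V\ge\vu(\mu)$, then $\|z\|\ge\mu$, and
\eqref{eq:classK} and \eqref{eq:Vdot} give
$\dot V\le-2\upsilon_l(\mu)+\iota_0+\theta=-\theta$. Also, $u\in\mathcal{U}$,
so Theorem~\ref{thm:observer} applies. Hence, while the solution stays in
$\chi$,
\[
V(t)\le\max\{V(t_0)-\theta(t-t_0),\ \vu(\mu)\}<\vu(r)=\vl(\zeta),\qquad
V_e(t)\le\mathrm{e}^{-2\alpha(t-t_0)}V_e(t_0)<\eta.
\]
These inequalities exclude a first time at which $\|z\|=\zeta$ or $V_e=\eta$.
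The solution thus stays in the compact set $\chi$ and, with $\Gamma$ bounded by
Lemma~\ref{lem:Gamma}, exists for all $t\ge t_0$. With
$T\coloneqq\vl(\zeta)/\theta$, the first inequality gives $V(t)\le\vu(\mu)$ for
$t\ge t_0+T$.
\end{proof}

It remains to check that \eqref{eq:gain} asks no more than the corrected gain
condition of \cite{OMBK}. There, the closed ball $\|Z\|\le\zeta$ lies in an
open set on which $x\in\mathcal{C}$, so $\zeta$ meets the requirement above.
The comparison functions there satisfy
\begin{equation}\label{eq:classKZ}
\vl(\|Z\|)\le V+V_e\le\vu(\|Z\|),\qquad
\upsilon_l(\|Z\|)\le\tfrac12Q(x)+\tfrac k6\|\Wt\|^2+\tfrac p4\|e\|^2,
\end{equation}
where $p\coloneqq\lambda_{\min}(P)$. Let $\overline W\ge\|W\|$, let
$L_{g\sigma}$ be a Lipschitz constant of $G_{r\sigma}$, let $L_g$ bound
$\|g\|$, and define
\[
\mathcal{I}(s)\coloneqq
\frac{s^2L_{g\sigma}^2\overline W^2}{2\lb^2p}
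+\frac{3s^2\overline{\|G_{r\sigma}\|}^2}{4\lb^2k}
+\frac{s\overline{\|G_r\|}\;\overline{\|\nabla\epsilon\|}}{2\lb}
+\lb L_g\overline{\|\nabla\epsilon\|}
+\frac{3k_c^2d^2}{4k}.
\]
The gain condition \cite[(54), (58)]{OMBK} is
\begin{equation}\label{eq:sourcegain}
\upsilon_l^{-1}(\iota)\le\vu^{-1}(\vl(\zeta))
\end{equation}
with $\iota=\mathcal{I}(1)$.\footnote{The constant $L_g$ is not defined in
\cite{OMBK}. Reading it as a Lipschitz constant of $g$ changes nothing below.
The last term of \cite[(54)]{OMBK} is read as a bound, since $\iota$ is a
constant.} The value $1$ arises because the coefficient of
$\tanh D^*-\tanh\hat D$ is lost between (60) and (62) of \cite{OMBK}. The second
correction restores it, replacing $\mathcal{I}(1)$ by $\mathcal{I}(\kappa)$. If
$\kappa\le1$, the printed value can be kept.

\begin{corollary}[Theorem 2 of \cite{OMBK}, corrected]\label{cor:source}
Suppose that Assumptions~\ref{ass:jac} and \ref{ass:PE} hold, that (O1) or (O2)
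holds, and that \eqref{eq:classKZ} and \eqref{eq:sourcegain} hold with a
positive $\iota\ge\mathcal{I}(\kappa)$. Then $Z$ is locally UUB, and
\[
\limsup_{t\to\infty}\|Z(t)\|\le\vl^{-1}\big(\vu(\upsilon_l^{-1}(\iota))\big).
\]
\end{corollary}

\begin{proof}
Setting $e=0$ in \eqref{eq:classKZ} gives \eqref{eq:classK}. Moreover,
$\iota_0\le\frac{3}{4k}(a^2+k_c^2d^2)+b\le\mathcal{I}(\kappa)\le\iota$. Any
$\mu$ slightly below $\upsilon_l^{-1}(\iota)$ satisfies $\mu<r$ and
$\iota<2\upsilon_l(\mu)$, so Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
The statement in \cite{OMBK} does not specify the initial neighborhood. Its
proof aims at the ball of radius $r$ in $Z$, and tacitly takes $\alpha\ge1/2$,
all points with $\|Z\|\le\zeta$ admissible, and the bounds on $G_{r\sigma}$
valid at $\hat x$ as well as at $x$. Under these additional conditions,
Corollary~\ref{cor:source} holds for all $\|Z(t_0)\|<r$. Indeed, regroup the
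right side of \eqref{eq:split} as
$G_{r\sigma}(\hat x)\Wt+G_r\nabla\epsilon^\T
+(G_{r\sigma}(x)-G_{r\sigma}(\hat x))W$. Then \eqref{eq:Vdot} holds for
$\|Z\|\le\zeta$ with $\theta$ replaced by
\[
\frac{\kappa L_{g\sigma}\overline W}{2\lb}\|e\|
\le\frac p2\|e\|^2+\frac{\kappa^2L_{g\sigma}^2\overline W^2}{8\lb^2p}.
\]
Adding $\dot V_e\le-p\|e\|^2$ gives
$\dot V+\dot V_e\le-2\upsilon_l(\|Z\|)+\iota$. The invariance step now applies
to $V+V_e$ and $Z$, with rate of decrease $2\upsilon_l(\mu)-\iota>0$.
\end{remark}

\begin{remark}
With an exact basis, \eqref{eq:gain} need not restrict the gains. Suppose that
$\epsilon=0$, $\nabla\sigma$ is locally Lipschitz, the $x_i$ are bounded, and
$Q$ and $V^*$ dominate a positive definite quadratic form near the origin. Then
$b=0$ and $a=O(\zeta^2)$. By \eqref{eq:HJB} and \eqref{eq:BE}, $\Delta_i$ is a
smooth nonnegative function of $\Wt$ that vanishes at $\Wt=0$, so
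$d=O(\zeta^2)$ and $\iota_0=O(\zeta^4)$. The functions in \eqref{eq:classK} can
be taken quadratic, which makes $\upsilon_l(r)$ proportional to $\zeta^2$.
Given Assumption~\ref{ass:PE}, \eqref{eq:gain} thus holds for all small
$\zeta$.
\end{remark}

\section{Counterexamples to the Printed Statement}\label{sec:examples}

This section is not used in the proofs above.

\subsection{A Two-State System}

Let $f(x)=[0,\ -(x)_2/2]^\T$, $g=[1,\ 0]^\T$, $C=I$, $Q(x)=\|x\|^2$, and $R=1$.
Let $\mathcal{C}$ be the closed ball of radius $100$, and let $\zeta=10$. The
saturation level $\lb$ will be taken large.

Let $h$ be the inverse of $w\mapsto\sgn(w)\sqrt{2\ln\cosh w}$. It is smooth,
odd, and increasing, with $h'(0)=1$ and $h(s)\ge s$ for $s\ge0$. Define $\psi$
by $\psi(0)=0$ and $\psi'(s)=2\lb h(s/\lb)$. Since
$\min_u(wu+U(u))=-2\lb^2\ln\cosh(w/(2\lb))$, the function
\[
V^*(x)=\psi((x)_1)+(x)_2^2
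\]
solves \eqref{eq:HJB}. It is smooth, positive definite, and radially unbounded,
so it is the optimal value function. Note that $\psi(s)\ge s^2$, and that
$\psi(s)\to s^2$ in $C^2$ on compact sets as $\lb\to\infty$.

For the observer, take $M_{g_1}=M_{g_2}=0$, $P=I$, $\alpha=1$, $L=3I$, $K=0$,
and
\[
M_{f_1}=\begin{bmatrix}-1&0\\0&-\frac12\end{bmatrix},\qquad
M_{f_2}=\begin{bmatrix}0&1\\0&-\frac12\end{bmatrix},\qquad
H=I-\nu\begin{bmatrix}1&0\\-1&0\end{bmatrix}.
\]
For every $\nu$, Assumption~\ref{ass:jac} holds, $S_f=S_g=0$, and
$\Xi=\diag(-6,-5)$. Schur complements show that \eqref{eq:printedLMI} and
\eqref{eq:blockLMI} hold. So do \cite[(27), (28)]{OMBK}, whose Schur
complements are $2M_{f_1}-I$ and $-I$. The error dynamics are
\begin{equation}\label{eq:exerror}
\dot e=\diag(\nu-4,\ -7/2)\,e.
\end{equation}

For the critic, take the single basis function $\sigma=V^*-\epsilon$, with
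$W=1$, and the single extrapolation point $x_1=[0,\ \xi]^\T$, where
$\xi\coloneqq\lb^{-2}$. Let $\beta=\gamma=\Gamma_0=1$ and
$k_c=(1+\xi^4)^2/\xi^4$. Consider the two cases
\[
\text{(i)}\quad\nu=5,\ \ \epsilon=0;\qquad\qquad
\text{(ii)}\quad\nu=0,\ \ \epsilon(x)=4\xi^2\ln\big(1+(x)_2^2/\xi^2\big).
\]
In both, $\|\nabla\epsilon\|\le4\xi$, $G_{r\sigma}(x)=\psi'((x)_1)$, and
$\hat u_1=0$ for all $\Wh$. The pair $(\omega_1,\Delta_1)$ equals $(-\xi^2,0)$
in case (i) and $(\xi^2,2\xi^2)$ in case (ii). Hence $\rho_1=1+\xi^4$,
Assumption~\ref{ass:PE} holds with $\underline c_1=1/k_c$, $\Gamma\equiv1$, and
$k=1$.

The last term of $\mathcal{I}(1)$ is $0$ in case (i) and $3\rho_1^2$ in case
(ii). The other four terms tend to zero as $\lb\to\infty$, even when the bounds
are taken over all of $\mathcal{C}$. The inequalities \eqref{eq:classKZ} hold
with
\[
\vl(s)=s^2/2,\qquad\vu(s)=s^2+\psi(s),\qquad\upsilon_l(s)=s^2/6.
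\]
For large $\lb$, $\mathcal{I}(1)\le4$, so
$\upsilon_l^{-1}(\mathcal{I}(1))\le\sqrt{24}$. Since
$\vu(\sqrt{24})\to48<50=\vl(\zeta)$, condition \eqref{eq:sourcegain} holds with
the printed $\iota$ for large $\lb$. Both cases then satisfy every hypothesis
of \cite[Theorem~2]{OMBK}.

\subsection{Results for the Two-State System}

In case (i), \eqref{eq:exerror} gives
$(e)_1(t)=\mathrm{e}^{t-t_0}(e)_1(t_0)$, so $Z$ is not locally UUB. Here
$\phi_f=[5(e)_1,\ 0]^\T$ violates the sector inequality. Correcting only the
gain condition does not remove this failure. To see this, take instead
$f=-x/2$, $g=0$, and $\sigma=V^*=\|x\|^2$, and add $\diag(-1/2,0)$ to $M_{f_1}$
and $M_{f_2}$. The assumptions and the matrix inequalities still hold and
$\mathcal{I}\equiv0$, but $\frac{d}{dt}(e)_1=(e)_1/2$.

In case (ii), $E_f=0$ and $\phi_f=\phi_g=0$, so both (O1) and (O2) hold.
However, $\dot{\hat W}_c=-\rho_1(\Wh+1)$, so $\Wh\to-1$. If $e(t_0)=0$, then
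$e\equiv0$ and
\[
\frac{d}{dt}(x)_1=-\lb\tanh\big(\Wh\,h((x)_1/\lb)\big).
\]
If $(x)_1(t_0)>0$, then $(x)_1$ stays positive by uniqueness of solutions. Once
$\Wh\le-1/2$, it increases at a rate bounded away from zero. Thus
$(x)_1\to\infty$ from initial conditions arbitrarily close to $Z=0$, and
correcting only the observer condition is not enough either. In this example
$\kappa\ge20\lb$.

\section{Conclusion}\label{sec:conclusion}

The boundedness theorem of \cite{OMBK} fails as printed, and holds once its
observer condition and its gain condition are corrected. The proof consists of
one differential inequality each for the observer, the plant, and the critic,
followed by an invariance argument. The observer enters only through
Theorem~\ref{thm:observer}. It determines how small the initial estimation
error must be, and it affects neither the gain condition \eqref{eq:gain} nor
the ultimate bound in Theorem~\ref{thm:main}.

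\end{document}
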